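# Regularized Least Square Regression with Unknown Moments and Unknown Dependence

Claude

*Autonomous unpublished manuscript*

We construct one data-driven choice of the regularization parameter in kernel least square regression, with no input other than the kernel and the sample. It is optimal up to an arbitrarily small power of the sample size, almost surely and simultaneously for all source exponents $1/2\le r\le1$, all output moments $p\ge2$, and all α-mixing rates $l^{-t}$. Optimality is proved by lower bounds on individual processes. The choice uses the order in which the samples arrive, and this cannot be avoided. If $t<p/(p-2)$, every permutation invariant algorithm that is optimal for independent samples loses a power of the sample size on one fixed mixing process with a smooth regression function. If $t\ge p/(p-2)$, the order is not needed.

## 1. Introduction and Main Results

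This paper asks whether optimal learning rates for unbounded and dependent samples can be reached when nothing about the sampling process is known in advance. Let $X$ be a compact metric space and let $z_i=(x_i,y_i)$, $i\ge1$, be a strictly stationary sequence in $Z=X\times\mathbb R$ with marginal law $\rho$. The target is the regression function $f_\rho(x)=\mathbb E(y\mid x)$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathscr H_K$, and put $K_x=K(\cdot,x)$ and $\kappa^2=\sup_xK(x,x)$. We study the algorithm

$$f_{m,\lambda}=\arg\min_{f\in\mathscr H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1}$$

For independent samples its rates are well understood [2–4], also with heavy-tailed noise [5]. Mixing samples were treated in [6–8], and other nonparametric methods under polynomial mixing in [9, 10]. Chu and Sun [1] combined polynomial mixing with a single finite moment of the output. Their rates stop improving once the α-mixing exponent $t$ reaches $p/(p-2)$. Their parameter $\lambda$ is a power of $m$ determined by $p$, $t$, and the smoothness of $f_\rho$, none of which a learner knows.

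Data-driven choices are available for independent samples [11, 12], and for other estimators when the mixing is fast enough to preserve the independent rate [13, 14]. Slow mixing is harder because the order of magnitude of the sample error is itself unknown. Correlated errors are known to mislead cross-validation [15]. Summable mixing coefficients can be estimated consistently [16], but consistency alone does not supply a learning rate. In the related setting of contaminated data, Liu and Gao [17] proved that uniform adaptation to both the smoothness and the contamination level is impossible.

Write $\mathscr M_i^j=\sigma(z_i,\dots,z_j)$.

**Definition 1** (ϕ-mixing). The process is ϕ-mixing if, as $l\to\infty$,

$$\phi_l=\sup_{k\ge1}\ \sup_{A\in\mathscr M_1^k,\ B\in\mathscr M_{k+l}^\infty,\ P(B)>0}|P(A\mid B)-P(A)|\longrightarrow0.\tag{2}$$

This is the convention of [1]. Our results also hold with the conditioning reversed.

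**Definition 2** (α-mixing). The process is α-mixing if, as $l\to\infty$,

$$\alpha_l=\sup_{k\ge1}\ \sup_{A\in\mathscr M_1^k,\ B\in\mathscr M_{k+l}^\infty}|P(A\cap B)-P(A)P(B)|\longrightarrow0.\tag{3}$$

*Unbounded Hypothesis.* For some $2\le p\le\infty$,

$$\|y\|_{L^p(\rho)}<\infty.\tag{4}$$

Let $L_Kf=\int K_xf(x)\,d\rho_X(x)$, regarded as an operator on $L^2_{\rho_X}$ or on $\mathscr H_K$. We assume that

$$L_K^{-r}f_\rho\in L^2_{\rho_X}\quad\text{for some } 1/2\le r\le1,\tag{5}$$

and identify $f_\rho$ with its representative in $\mathscr H_0=(\ker L_K)^\perp\subset\mathscr H_K$. We also use an exponent $0<a\le1$ for which

$$\sup_{x\in X}\|(L_K+\lambda)^{-1/2}K_x\|_K^2\le C\lambda^{-a},\qquad0<\lambda\le1.\tag{6}$$

This is a form of the embedding condition of [4]. It always holds with $a=1$, which is the capacity independent setting of [1]. Write $\|\cdot\|_{(0)}=\|\cdot\|_{\rho_X}$ and $\|\cdot\|_{(1/2)}=\|\cdot\|_K$. For $\nu\in\{0,1/2\}$ put

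$$\gamma(p,t)=\min\Big\{\frac12,\ \Big(1-\frac1p\Big)\frac t{1+t}\Big\},\qquad\vartheta_\nu(r,\gamma)=\frac{2\gamma(r-\nu)}{2r+a}.\tag{7}$$

Then $\gamma(p,t)<1/2$ exactly when $t<p/(p-2)$. This threshold is read as $\infty$ for $p=2$ and as $1$ for $p=\infty$.

*The Parameter Choice.* Define

$$|f|_{n,\lambda}^2=\frac1n\sum_{i=1}^nf(x_i)^2+\lambda\|f\|_K^2.\tag{8}$$

Fix an enumeration $(u_j,e_j,D_j)_{j\ge1}$ of all triples of positive rational numbers, and let

$$\mathcal C_{n,j}=\big\{f\in\mathscr H_K:\ |f-f_{n,\lambda}|_{n,\lambda}\le D_jn^{-e_j}\ \text{ for }\lambda=n^{-u_j}\big\}.\tag{9}$$

These are the functions that minimize the objective in (1), for the first $n$ samples and $\lambda=n^{-u_j}$, to within $D_j^2n^{-2e_j}$. Given $m$ samples, proceed as follows.

1. Call an index $j\le m$ *alive* if $\bigcap_{n\le m}\mathcal C_{n,j}\neq\emptyset$.
2. Let $J_m$ be the largest $J\le m$ for which $\bigcap\{\mathcal C_{m,j}:j\le J,\ j\text{ alive}\}$ is nonempty. Call this intersection $\mathcal G_m$. An intersection of no sets is $\mathscr H_K$.
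3. Let $\hat\lambda_m$ be the largest $\lambda\in(0,1]$ with $f_{m,\lambda}\in\mathcal G_m$.

Lemma 9 shows that $\hat\lambda_m$ exists. Steps 1 and 2 are convex feasibility problems in the span of $K_{x_1},\dots,K_{x_m}$.

**Theorem 3.** *Suppose that (4), (5), and (6) hold. Put $\gamma=\gamma(p,t)$ if $\alpha_l=O(l^{-t})$ for some $t>0$, or $\gamma=1/2$ if the process is ϕ-mixing at any rate. Then almost surely, for both $\nu\in\{0,1/2\}$ and every $\delta>0$,*

$$\|f_{m,\hat\lambda_m}-f_\rho\|_{(\nu)}=O\big(m^{-\vartheta_\nu(r,\gamma)+\delta}\big).\tag{10}$$

Since (10) is a statement about each individual process, a minimax bound would not establish its optimality. We therefore prove lower bounds in which the process does not change with $m$. Let $X=\mathbb R^d/\mathbb Z^d$ with Lebesgue measure $\mu$, fix $s>d/2$, and take the Sobolev kernel

$$K(x,x')=\sum_{n\in\mathbb Z^d}(1+|n|^2)^{-s}\exp\big(2\pi i\,n\cdot(x-x')\big).\tag{11}$$

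Call a process *regular* if $\rho_X$ has a density with values in $[1/2,2]$. Then (6) holds with $a=d/(2s)$, and this value is used in Theorems 4 and 5. An *algorithm* is any sequence of measurable, possibly randomized, maps $\hat f_m:Z^m\to L^2_\mu$.

**Theorem 4.** *Let $K$ be given by (11), fix $r,p,t,\nu$, and put $\gamma=\gamma(p,t)$. For every algorithm there is a regular process satisfying (4), (5), and $\alpha_l\le l^{-t}$ such that*

$$\limsup_{m\to\infty}P\Big(\|\hat f_m-f_\rho\|_{(\nu)}\ge m^{-\vartheta_\nu(r,\gamma)}(\log m)^{-3}\Big)\ge\frac13.\tag{12}$$

Call an algorithm *symmetric* if the law of its output is unchanged when the sample is permuted. Examples are (1) tuned by leave-one-out or generalized cross-validation, by cross-validation with random folds, or by the balancing principle.

**Theorem 5.** *Let $K$ be given by (11), fix $p,t,\nu$, and put $\gamma=\gamma(p,t)$.*

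*(a) Let $t<p/(p-2)$, $r\in[1/2,1]$, and $e>\vartheta_\nu(r,\gamma)$. Suppose that a symmetric algorithm satisfies $P(\|\hat f_m-f_\rho\|_{(\nu)}>m^{-e})\to0$ for every regular independent process obeying (4) and (5). Then (12) holds, with this same $r$, for some regular process which satisfies (4) and $\alpha_l\le l^{-t}$ and whose regression function is a trigonometric polynomial.*

*(b) Let $t\ge p/(p-2)$. There is a symmetric choice of $\lambda$, depending only on $K$, for which the error of (1) is $O_P(m^{-\vartheta_\nu(r,1/2)}(\log m)^4)$ for every $r\in[1/2,1]$ and every regular process satisfying (4), (5), and $\alpha_l=O(l^{-t})$.*

Sections 2–4 prepare the proofs and Section 5 completes them. We first record some consequences and limitations.

(i) For $a=1$, the exponent in (10) is $2\gamma(r-\nu)/(2r+1)$. With all parameters known, [1] obtains $\min\{(p-2)t/p,1\}$ in place of $2\gamma$ for α-mixing, and $\min\{t/2,1\}$ for ϕ-mixing. Each is smaller than $2\gamma$ whenever it is below $1$. For α-mixing with $r=1$, $p=4$, and $t=1$, the $L^2$ exponent rises from $1/6$ to $1/4$. Letting $s\downarrow d/2$ in Theorem 4 shows that no larger exponent holds for all Mercer kernels.

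(ii) The saturation point of [1] is exactly the point at which the order of the samples stops mattering. A symmetric algorithm that is optimal for all $r$, both for independent samples and under $\alpha_l=O(l^{-t})$, exists if and only if $t\ge p/(p-2)$. For necessity, apply Theorem 5(a) with $1/2<r<1$. The resulting process satisfies (5) with exponent $1$, so Theorem 3 attains $\vartheta_\nu(1,\gamma)>\vartheta_\nu(r,\gamma)$ on it.

(iii) In $\mathscr H_K$, ignoring the order can cost nearly the whole exponent. If $t<p/(p-2)$ and a symmetric algorithm is optimal for independent samples at every $r$, let $r\downarrow1/2$ in Theorem 5(a). Its exponent on smooth mixing processes becomes arbitrarily small, while $\hat\lambda_m$ attains $\gamma/(2+a)$ on all of them.

(iv) The constant in (10) depends on the sample path. Remark 16 explains why no version uniform over the classes of processes is possible. We do not treat $r<1/2$, or the further improvement in $\mathscr H_K$ for $1<r\le3/2$.

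To our knowledge, the simultaneous adaptation in Theorem 3 and the separation in Theorem 5 are new. Several ingredients are known. The exponent $\gamma(p,t)$ is that of the strong laws of Rio [18] and Dedecker and Merlevède [19]. Intersecting confidence sets goes back to [20, 21], and Theorem 5(b) is an application of that method. Discarding hypotheses from a countable list is familiar from identification in the limit [22, 23]. Theorem 4 uses random signs as in [24]. Lemma 14 is a version of an inequality of Han and Niles-Weed [25].

## 2. Samples Satisfying Mixing Conditions

Constants $C$ and $c$ may change from line to line. For a random element of a separable Hilbert space, $\|\xi\|_p$ is the $L^p$ norm of $\|\xi\|$. The first inequality below is due to Dehling and Philipp [27]. The second follows coordinatewise from the scalar inequality in [28].

**Lemma 6.** *Let $\xi$ be $\mathscr M_1^k$-measurable and $\zeta$ be $\mathscr M_{k+l}^\infty$-measurable. If $p_1,p_2\in(1,\infty]$ and $1/p_1+1/p_2\le1$, then, with the convention $\alpha_l^0=1$,*

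$$|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le15\,\alpha_l^{1-1/p_1-1/p_2}\|\xi\|_{p_1}\|\zeta\|_{p_2},\tag{13}$$

$$|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le2\,\phi_l^{1/2}\|\xi\|_2\|\zeta\|_2.\tag{14}$$

The next lemma uses the blocking argument of [18, 19] and Ibragimov's doubling argument [29].

**Lemma 7.** *Let $\xi_i=\xi(z_i)$ be centered and Hilbert space valued, let $S_n=\sum_{i\le n}\xi_i$, and let $N\ge2$ be a power of two. For $2\le p\le\infty$,*

$$\mathbb E\max_{n\le N}\|S_n\|\le CN\tau_N\|\xi\|_p.\tag{15}$$

*Here $\tau_N=N^{-\gamma(p,t)}(\log N)^{3/2}$ if $\alpha_l=O(l^{-t})$, and $\tau_N=N^{-1/2+\delta}$ for any fixed $\delta>0$ if the process is ϕ-mixing. The constant does not depend on $\xi$ or $N$.*

*Proof.* Assume $\|\xi\|_p=1$. Every initial segment of $\{1,\dots,N\}$ is a disjoint union of at most $1+\log_2N$ dyadic intervals. Hence any vectors $v_i$ satisfy

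$$\max_{n\le N}\Big\|\sum_{i\le n}v_i\Big\|^2\le(1+\log_2N)\sum_{I\text{ dyadic}}\Big\|\sum_{i\in I}v_i\Big\|^2.\tag{16}$$

*Case 1* (α-mixing). Cut the indices into consecutive blocks of length $k=\lceil N^{1/(1+t)}\rceil$. For $i$ in block $j$, put $\zeta_i=\mathbb E(\xi_i\mid\mathscr M_1^{(j-2)k})$, with $\zeta_i=0$ for $j\le2$. Pairing $\xi_i$ with the unit vector in the direction of $\zeta_i$, inequality (13) gives $\mathbb E\|\zeta_i\|\le15\alpha_k^{1-1/p}$. Therefore $\sum_{i\le N}\mathbb E\|\zeta_i\|\le CN^{1-\gamma}$.

Put $\xi_i'=\xi_i-\zeta_i$. For an interval $I$ within one block, (13) gives

$$\Big\|\sum_{I}\xi_i'\Big\|_2^2\le\Big\|\sum_I\xi_i\Big\|_2^2\le|I|V,\qquad V=1+30\sum_{1\le l<k}\alpha_l^{1-2/p}.$$

Sums of the $\xi_i'$ from distinct blocks of equal parity are orthogonal. Thus $\|\sum_I\xi_i'\|_2^2\le2|I|V$ for every interval $I$.

If $t(1-2/p)<1$, then $V\le Ck^{1-t(1-2/p)}\le CN^{1-2\gamma}$. Otherwise $\gamma=1/2$ and $V\le C\log N$. Applying (16) to $\xi_i'$ proves (15).

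*Case 2* (ϕ-mixing). The sum $S_{2n}$ differs from $S_n+(S_{2n+l}-S_{n+l})$ by at most $2l$ terms. By (14),

$$\|S_{2n}\|_2\le(2+4\phi_l^{1/2})^{1/2}\|S_n\|_2+2l.$$

Fix $l$ with $2+4\phi_l^{1/2}\le2^{1+\delta}$. Iteration gives $\|S_n\|_2^2\le Cn^{1+\delta}$ when $n$ is a power of two. Now apply (16). □

Put $T_n=\frac1n\sum_{i\le n}K_{x_i}\otimes K_{x_i}$ and $b_n=\frac1n\sum_{i\le n}y_iK_{x_i}$. Then $f_{n,\lambda}=(T_n+\lambda)^{-1}b_n$ and $|f|_{n,\lambda}^2=\langle(T_n+\lambda)f,f\rangle_K$. Define

$$\begin{aligned}\mathcal A_{n,\lambda}&=\|(L_K+\lambda)^{-1/2}(T_n-L_K)(L_K+\lambda)^{-1/2}\|,\\ \mathcal B_{n,\lambda}&=\|(L_K+\lambda)^{-1/2}(b_n-T_nf_\rho)\|_K.\end{aligned}\tag{17}$$

Both quantities are nonincreasing in $\lambda$.

**Proposition 8.** *Under the assumptions of Theorem 3, for $0<\lambda\le1$ and $N$ as in Lemma 7,*

$$\mathbb E\max_{N/2<n\le N}\mathcal A_{n,\lambda}\le C\lambda^{-a}\tau_N,\qquad\mathbb E\max_{N/2<n\le N}\mathcal B_{n,\lambda}\le C\lambda^{-a/2}\tau_N.\tag{18}$$

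*Whenever $\mathcal A_{n,\lambda}\le1/2$, one has*

$$|f_{n,\lambda}-f_\rho|_{n,\lambda}\le\sqrt2\,\mathcal B_{n,\lambda}+C\lambda^r,\qquad\|f\|_{(\nu)}\le\sqrt2\,\lambda^{-\nu}|f|_{n,\lambda}\quad(f\in\mathscr H_K).\tag{19}$$

*Proof.* Let $g_x=(L_K+\lambda)^{-1/2}K_x$. By (6), the centered variable $g_x\otimes g_x-\mathbb E(g_x\otimes g_x)$ has Hilbert–Schmidt norm at most $C\lambda^{-a}$. By (4) and (6), the centered variable $(y-f_\rho(x))g_x$ has $L^p$ norm at most $C\lambda^{-a/2}$. Lemma 7 gives (18).

If $\mathcal A_{n,\lambda}\le1/2$, then $L_K+\lambda\le2(T_n+\lambda)$. This gives the second inequality in (19), and also

$$\begin{aligned}|f_{n,\lambda}-f_\rho|_{n,\lambda}&=\|(T_n+\lambda)^{-1/2}(b_n-T_nf_\rho-\lambda f_\rho)\|_K\\&\le\sqrt2\,\mathcal B_{n,\lambda}+\sqrt2\,\lambda\|(L_K+\lambda)^{-1/2}f_\rho\|_K.\end{aligned}$$

By (5), $f_\rho=L_K^{r-1/2}g$ for some $g\in\mathscr H_0$. So the last term is at most $\sqrt2\lambda^r\|g\|_K$. □

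## 3. Choice of the Regularization Parameter

We first show that intersecting sets of near minimizers does not lead outside the family (1).

**Lemma 9.** *If finitely many sets $\{f:|f-f_{m,\lambda_i}|_{m,\lambda_i}\le R_i\}$ have a common point, then they all contain $f_{m,\lambda}$ for some $\lambda\in[\min_i\lambda_i,\max_i\lambda_i]$.*

*Proof.* The function $F(f)=\max_i(|f-f_{m,\lambda_i}|^2_{m,\lambda_i}-R_i^2)$ is continuous and strongly convex. Its minimizer $f$ satisfies $F(f)\le0$. The gradients $2((T_m+\lambda_i)f-b_m)$ have $0$ in their convex hull, since otherwise some direction would decrease every term of the maximum. Hence $(T_m+\lambda)f=b_m$ for a convex combination $\lambda$ of the $\lambda_i$. □

Since $\lambda\mapsto f_{m,\lambda}$ is continuous, $\hat\lambda_m$ is well defined. The next proposition says that it inherits the rate of every rational power schedule. No mixing condition is needed.

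**Proposition 10.** *Let the process be stationary and ergodic, with $\mathbb Ey^2<\infty$ and $f_\rho\in\mathscr H_0$. Almost surely, for all positive rationals $u,e$ and $\lambda_m=m^{-u}$,*

$$|f_{m,\lambda_m}-f_\rho|_{m,\lambda_m}=O(m^{-e})\quad\Longrightarrow\quad|f_{m,\hat\lambda_m}-f_\rho|_{m,\lambda_m}=O(m^{-e}).\tag{20}$$

*Proof.* By the ergodic theorem in Hilbert space, almost surely $T_n\to L_K$ and $b_n\to L_Kf_\rho$. Almost surely every $x_i$ lies in the support of $\rho_X$, where all functions in $\ker L_K$ vanish. Then every $K_{x_i}$, and hence every $f_{n,\lambda}$, belongs to $\mathscr H_0$. Fix a sample path with these properties.

Call $j$ *true* if $f_\rho\in\mathcal C_{n,j}$ for every $n$. A true index is alive at all times $m\ge j$.

Conversely, suppose that $j$ is alive at infinitely many times. The sets $\mathcal C_{n,j}$, $n\ge1$, are weakly compact and have the finite intersection property. So some $f$ belongs to all of them. With $\lambda=n^{-u_j}$,

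$$\|(T_n+\lambda)f-b_n\|_K\le(\kappa^2+1)^{1/2}|f-f_{n,\lambda}|_{n,\lambda}\longrightarrow0.$$

Thus $L_Kf=L_Kf_\rho$, that is, $f=f_\rho+h$ with $h\in\ker L_K$. The function $h$ vanishes at the sample points and is orthogonal to $\mathscr H_0$. Therefore

$$|f-f_{n,\lambda}|_{n,\lambda}^2=|f_\rho-f_{n,\lambda}|_{n,\lambda}^2+\lambda\|h\|_K^2,$$

and $j$ is true.

Now assume the left side of (20). Then some true index $j_*$ has the form $(u,e,D)$. For all large $m$, the alive indices $j\le j_*$ are exactly the true ones. Their sets $\mathcal C_{m,j}$ all contain $f_\rho$, so $J_m\ge j_*$. Hence $f_{m,\hat\lambda_m}$ and $f_\rho$ both lie in $\mathcal C_{m,j_*}$, whose diameter in $|\cdot|_{m,\lambda_m}$ is at most $2Dm^{-e}$. □

## 4. Samples with Rare Excursions

In this section $K$ is the kernel (11). Write $\|f\|_{H^u}^2=\sum_n(1+|n|^2)^u|c_n(f)|^2$, where $c_n(f)$ are the Fourier coefficients, so that $\mathscr H_K=H^s$. For functions on $X$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2_\mu$. Put

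$$\beta=2rs,\qquad\sigma=2\nu s,\qquad\text{so that}\quad\vartheta_\nu(r,\gamma)=\gamma\,\frac{\beta-\sigma}{\beta+d/2}.\tag{21}$$

Since $\beta>d/2$, the space $H^\beta$ embeds in $C(X)$. For regular processes, $\|\cdot\|_{(\nu)}$ and $\|\cdot\|_{H^\sigma}$ differ by a factor of at most $\sqrt2$.

**Lemma 11.** *A regular process satisfies (6) with $a=d/(2s)$. It satisfies (5) if $f_\rho\in H^\beta$.*

*Proof.* Let $w$ be the density of $\rho_X$, and let $L_\mu$ be the integral operator for $\mu$. On $\mathscr H_K$ we have $L_K\ge L_\mu/2$. So the left side of (6) is at most

$$2\sum_{n\in\mathbb Z^d}\big(1+\lambda(1+|n|^2)^s\big)^{-1}\le C\lambda^{-d/(2s)}.$$

Next, $L_\mu g=L_K(g/w)$ gives $\|L_K^{-1}f\|_{\rho_X}\le\sqrt2\|f\|_{H^{2s}}$. Also $\|f\|_{\rho_X}\le\sqrt2\|f\|_2$. Interpolation between these two bounds (the Heinz–Kato inequality) yields $\|L_K^{-r}f\|_{\rho_X}\le\sqrt2\|f\|_{H^{2rs}}$. □

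Fix an integer $N_0\ge s$ and $\Psi\in C_c^\infty((0,1)^d)$ such that $\psi=\Delta^{N_0}\Psi$ has supremum norm $1$. For a cube $B$ of side $h\le1$, let $\psi_B$ and $\Psi_B$ be the copies translated and dilated to $B$, with unchanged height.

**Lemma 12.** *Let $g=\sum_ic_i\psi_{B_i}$, where the $B_i$ are disjoint cubes of side $h$. Then*

$$\|g\|_{H^u}\le Ch^{-u}\|g\|_2\qquad(|u|\le2N_0),\tag{22}$$

$$|\langle f,g\rangle|\le Ch^\sigma\|f\|_{H^\sigma}\|g\|_2\qquad(f\in H^\sigma).\tag{23}$$

*Proof.* For $u=2N_0$, differentiate and use the disjoint supports. For $u=-2N_0$, use $g=h^{2N_0}\Delta^{N_0}\sum_ic_i\Psi_{B_i}$. Hölder's inequality for the Fourier coefficients gives the intermediate values. Duality between $H^\sigma$ and $H^{-\sigma}$ gives (23). □

Let $\gamma=\gamma(p,t)$ and let $\eta>0$ be sufficiently small. The constants below do not depend on $\eta$. Choose integers $m_1<m_2<\cdots$, and define $\ell_j$ and $h_j$, so that

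$$\ell_j=\log m_j,\qquad\sum_j\ell_j^{-1/2}\le\eta,\qquad h_j=m_j^{-\gamma/(\beta+d/2)}.\tag{24}$$

By (21), $h_j^{\beta-\sigma}=m_j^{-\vartheta_\nu(r,\gamma)}$. For small $\eta$ we have $h_j\le1/\ell_j$. So there are disjoint cubes $B_j$ of side $h_j$, and we write $\psi_j=\psi_{B_j}$.

Suppose now that $t<p/(p-2)$. Set

$$k_j=\lceil m_j^{1/(1+t)}\rceil,\quad q_j=\frac1{m_j\ell_j^2},\quad\varepsilon_j=1-(1-q_j)^{k_j},\quad M_j=m_j^{t/(p(1+t))}.\tag{25}$$

For $p=\infty$, read $M_j=M_j^p=1$. We have $\varepsilon_j\asymp\ell_j^{-2}m_j^{-t/(1+t)}$ and $h_j^{-d}\le m_j^\gamma\le m_j^{t/(1+t)}$. It follows that

$$\varepsilon_j\big(k_j^t+M_j^p+h_j^{-d}\big)\le C\ell_j^{-2},\qquad\varepsilon_jM_j\asymp\ell_j^{-2}h_j^{\beta+d/2}.\tag{26}$$

Let $I_{j,i}$, for $j\ge1$ and $i\in\mathbb Z$, be independent Bernoulli variables with means $q_j$. Say that level $j$ is *active* at time $n$ if $I_{j,i}=1$ for some $n-k_j<i\le n$. Since $\sum_j\varepsilon_j<\infty$, almost surely only finitely many levels are active at a given time. The *label* $U_n$ is the highest active level, or $0$ if there is none. For small $\eta$, the probabilities $\pi_j=P(U_n=j)$ satisfy $\pi_0\ge1/2$ and $\varepsilon_j/2\le\pi_j\le\varepsilon_j$ for $j\ge1$.

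**Lemma 13.** *Given laws $Q_0,Q_1,\dots$ on $Z$, take $W_{n,j}\sim Q_j$ independent of one another and of the $I_{j,i}$. Then $z_n=W_{n,U_n}$ is stationary, has marginal $\sum_j\pi_jQ_j$, and satisfies $\alpha_l\le l^{-t}$. Moreover,*

$$P\Big(\max_{1\le n\le m_j}U_n\ge j\Big)\le2\sum_{i\ge j}\ell_i^{-2}.$$

*Proof.* Stationarity and the marginal are immediate. Fix $n$, and rebuild $(z_{n'})_{n'\ge n+l}$ after replacing every $I_{j,i}$ with $i\le n$ by zero. The new sequence is independent of $z_1,\dots,z_n$. It differs from the original only if $I_{j,i}=1$ for some $j$ and some $n+l-k_j<i\le n$. By (26), for small $\eta$,

$$\alpha_l\le\sum_{j:k_j>l}\varepsilon_j\le l^{-t}\sum_j\varepsilon_jk_j^t\le l^{-t}.$$

Finally, a level $i\ge j$ is active at some time in $[1,m_j]$ with probability at most $(m_j+k_i)q_i\le2\ell_i^{-2}$. □

Thus, with high probability, level $j$ has not appeared by time $m_j$. The lower levels appear in long runs. The next lemma will show that these runs become nearly undetectable once the order is removed. It is a form of [25, Theorem 1.2(1)], and we include a proof by the generating function method of Roos [26].

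**Lemma 14.** *Let $P_1,\dots,P_m$ be probability laws, $\bar P=\frac1m\sum_iP_i$, and $\Gamma=\frac1m\sum_i\chi^2(P_i\|\bar P)$. Let $\mathbf P$ be the law of a uniformly random permutation of a sample from $P_1\otimes\cdots\otimes P_m$. Then*

$$\chi^2(\mathbf P\,\|\,\bar P^{\otimes m})\le\sum_{l\ge2}(6\Gamma)^l.\tag{27}$$

*Proof.* We may assume $\Gamma>0$. The functions $g_i=dP_i/d\bar P-1$ are centered in $L^2(\bar P)$ and satisfy $\sum_ig_i=0$ and $\sum_i\|g_i\|^2=m\Gamma$. Let $G_l$ be the average of $g_{i_1}\otimes\cdots\otimes g_{i_l}$ over all tuples of distinct indices, with $G_0=1$. The likelihood ratio is $\sum_{S\subset\{1,\dots,m\}}G_{|S|}(z_S)$, and its terms are orthogonal. Since $G_1=0$, the divergence equals $\sum_{l=2}^m\binom ml\|G_l\|^2$.

The symmetrized tensor product is commutative and associative, and the norm of a product is at most the product of the norms. For this product, $\binom mlG_l$ is the coefficient of $\zeta^l$ in the formal series

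$$\prod_i(1+\zeta g_i)=\prod_i\big[(1+\zeta g_i)\exp(-\zeta g_i)\big].$$

Replacing the coefficients of $(1+x)\exp(-x)$ by their absolute values gives $2+(x-1)\exp(x)$. This is at most $1+x^2$ on $[0,1]$ and at most $x\exp(x)$ on $[1,\infty)$. In both cases it is at most $\exp(x^2)$. Therefore, for every $\zeta>0$,

$$\binom ml\|G_l\|\le\zeta^{-l}\exp(\zeta^2m\Gamma).$$

Take $\zeta^2=l/(2m\Gamma)$ and use $\binom ml\ge(m/l)^l$ to obtain $\binom ml\|G_l\|^2\le(6\Gamma)^l$. □

The hypothesis of Theorem 5(a) involves no uniformity. We recover local uniformity by a category argument. Put $\Omega(y)=1+|y|^p$ if $p<\infty$. If $p=\infty$, put $\Omega=1$ and consider only laws with $|y|\le2$. Let $\mathscr L$ consist of the laws $R$ on $Z$ with $\int\Omega\,dR<\infty$ whose input density satisfies $1/2\le w_R\le2$ and whose regression function satisfies $f_R\in H^\beta$ and $\|f_R\|_\infty\le1$. Define

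$$\operatorname{dist}(R,R')=\int\Omega\,d|R-R'|+\|w_R-w_{R'}\|_\infty+\|f_R-f_{R'}\|_{H^\beta}.\tag{28}$$

**Proposition 15.** *Under the hypothesis of Theorem 5(a), there are $\varrho>0$, an integer $n_0$, and a law $\rho_0\in\mathscr L$ whose regression function $f_0$ is a trigonometric polynomial, with the following property. Every law $R$ with $\operatorname{dist}(R,\rho_0)<\varrho$ belongs to $\mathscr L$ and satisfies*

$$P_{R^{\otimes m}}\big(\|\hat f_m-f_R\|_{H^\sigma}>2m^{-e}\big)\le\frac1{10}\qquad\text{for all }m\ge n_0.\tag{29}$$

*Proof.* The space $\mathscr L$ is complete. Indeed, each component of a Cauchy sequence in (28) converges, and the identities $\int g\,dR=\int gw_R\,d\mu$ and $\int yg\,dR=\int gf_Rw_R\,d\mu$, for bounded $g=g(x)$, pass to the limit.

For each $n_0$, the laws satisfying (29) form a closed subset of $\mathscr L$, by convergence in total variation and Fatou's lemma. By Lemma 11 and the hypothesis, these subsets cover $\mathscr L$. By Baire's theorem, one of them has an interior point.

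It remains to prove the density in $\mathscr L$ of the laws for which $f_R$ is a trigonometric polynomial, $\|f_R\|_\infty<1$, and $w_R$ is bounded away from $1/2$ and $2$. These strict inequalities ensure that all nearby laws lie in $\mathscr L$.

Given $R\in\mathscr L$, let $R^\sharp$ have $x\sim\mu$ and $y=\pm2$ with probabilities $(2\pm f_R(x))/4$. For small $c>0$, the law $R'=(1-c)R+cR^\sharp$ is close to $R$, has regression function $f_R$, and has density in $[1/2+c/2,\,2-c]$. Choose a trigonometric polynomial $f_0$ with $\|f_0\|_\infty<1$, as close to $f_R$ in $H^\beta$ as desired, and with $\|f_0-f_R\|_\infty\le c/2$. Then

$$R'+\tfrac14(f_0-f_R)w_{R'}\,\mu\otimes(\delta_2-\delta_{-2})$$

is a probability law close to $R'$, with density $w_{R'}$ and regression function $f_0$. □

## 5. Error Bounds and Learning Rates

*Proof of Theorem 3.* Fix positive rationals $u<2\gamma/(2r+a)$ and $e<ur$, and put $\lambda_n=n^{-u}$. Since $a\le2r$, we have $ua\le u(r+a/2)<\gamma$. By (18) and monotonicity in $\lambda$,

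$$\mathbb E\max_{N/2<n\le N}\big(\mathcal A_{n,\lambda_n}+n^{ur}\mathcal B_{n,\lambda_n}\big)\le CN^{u(r+a/2)}\tau_N.$$

The right side is summable over powers of two, provided that $\delta$ in Lemma 7 is small in the ϕ-mixing case. So almost surely $\mathcal A_{n,\lambda_n}\to0$ and $\mathcal B_{n,\lambda_n}=o(n^{-ur})$.

By (19), the left side of (20) holds. Mixing processes are ergodic, so Proposition 10 and the second inequality in (19) give

$$\|f_{m,\hat\lambda_m}-f_\rho\|_{(\nu)}=O(m^{-e+u\nu}).$$

This holds almost surely for all of the countably many pairs $(u,e)$. The supremum of $e-u\nu$ over these pairs is $\vartheta_\nu(r,\gamma)$. □

*Proof of Theorem 4.* We construct processes indexed by a sequence $\omega$ of independent uniform signs. We show that the probability in (12) at $m=m_j$, averaged over $\omega$, is at least $1/3-o(1)$. The reverse Fatou lemma then provides one $\omega$ satisfying (12).

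*Case 1* ($t<p/(p-2)$). Use Lemma 13. Under $Q_0$, let $x\sim\mu$ and $y=0$. Under $Q_j$, let $x$ be uniform on $B_j$ and $y=\omega_jM_j\psi_j(x)$. The input density is $\pi_0+\sum_j\pi_jh_j^{-d}\mathbf 1_{B_j}$, and

$$f_\rho=\sum_j\omega_jc_j\psi_j,\qquad c_j=\frac{\pi_jM_j}{\pi_0h_j^d+\pi_j}\asymp\ell_j^{-2}h_j^{\beta-d/2}.$$

By (26), the process is regular and satisfies (4). By (22), $\|f_\rho\|_{H^\beta}\le C\sum_j\ell_j^{-2}$, so (5) holds.

With probability $1-o(1)$, label $j$ does not occur up to time $m_j$. Conditionally on such labels, the sample is independent of $\omega_j$. Hence $\omega_j\langle\hat f_{m_j},\psi_j\rangle\le0$ with probability at least $1/2-o(1)$. On this event, (23) gives

$$\|\hat f_{m_j}-f_\rho\|_{H^\sigma}\ge c\,h_j^{-\sigma}c_j\|\psi_j\|_2\ge c\,\ell_j^{-2}h_j^{\beta-\sigma}.$$

*Case 2* ($t\ge p/(p-2)$). Now $h_j=m_j^{-1/(2\beta+d)}$. Take disjoint slabs in $X$ of widths $1/\ell_j$. In slab $j$, take a family $\mathscr B_j$ of disjoint cubes of side $h_j$ with $|\mathscr B_j|\asymp h_j^{-d}/\ell_j$. Draw independent samples with $x\sim\mu$, $y\in\{-1,1\}$, and

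$$f_\rho=\sum_j\ell_j^{-1}h_j^\beta\sum_{B\in\mathscr B_j}\omega_B\psi_B.$$

Then $\|f_\rho\|_\infty\le1/2$, and (22) gives $f_\rho\in H^\beta$.

Flipping one sign at level $j$ changes the law of $m_j$ samples by a Kullback–Leibler divergence of at most $Cm_j\ell_j^{-2}h_j^{2\beta+d}=C\ell_j^{-2}$. Call $B\in\mathscr B_j$ *wrong* if $\omega_B\langle\hat f_{m_j},\psi_B\rangle\le0$. By Pinsker's inequality, each cube is wrong with probability at least $1/2-o(1)$. So at least a quarter of the cubes are wrong with probability at least $1/3-o(1)$. On this event, (23) with $g=\sum_{B\text{ wrong}}\omega_B\psi_B$ gives

$$\|\hat f_{m_j}-f_\rho\|_{H^\sigma}\ge c\,\ell_j^{-1}h_j^{\beta-\sigma}\|g\|_2\ge c\,\ell_j^{-3/2}h_j^{\beta-\sigma}.$$

In both cases $h_j^{\beta-\sigma}=m_j^{-\vartheta_\nu(r,\gamma)}$, which completes the proof. □

*Proof of Theorem 5(a).* Take $\rho_0,f_0,\varrho,n_0$ from Proposition 15. Constants may now depend on $\rho_0$, but still not on $\eta$.

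*Step 1: laws near $\rho_0$.* Let $V_j\asymp h_j^d$ be the mass of $B_j$ under the input marginal of $\rho_0$. Under the law $\Pi_j^\pm$, let $x$ follow this marginal conditioned on $B_j$, and let $y=f_0(x)\pm M_j\psi_j(x)$. Put $v_j=\ell_j\varepsilon_j$. Consider the probability laws

$$R=c_0\rho_0+\sum_{j\ge1}(c_j^+\Pi_j^++c_j^-\Pi_j^-),\qquad0\le c_j^\pm\le3v_j.\tag{30}$$

Their input densities are $w_{\rho_0}\big(c_0+\sum_j(c_j^++c_j^-)\mathbf 1_{B_j}/V_j\big)$, and

$$f_R=f_0+\sum_j\frac{(c_j^+-c_j^-)M_j}{c_0V_j+c_j^++c_j^-}\,\psi_j.\tag{31}$$

By (26), $v_j(M_j^p+h_j^{-d})\le C/\ell_j$. Thus the first two terms of $\operatorname{dist}(R,\rho_0)$ are at most $C\eta$, and the denominators in (31) are comparable to $h_j^d$. By (22) and (26), the third term is at most $C\sum_jv_jM_jh_j^{-\beta-d/2}\le C\eta$. If $p=\infty$, we also have $|y|\le2$. So for small $\eta$, every law (30) lies in $\mathscr L$ and satisfies (29).

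*Step 2: the process.* Apply Lemma 13 with $Q_j=\Pi_j^-$ for $j\ge1$. Let $Q_0$ be the law (30) with

$$c_j^-=v_j,\qquad c_j^+=v_j+\pi_j/\pi_0.$$

The stationary marginal has the form (30) with $c_j^+=c_j^-=\pi_0v_j+\pi_j$. Hence the process is regular, satisfies (4) and $\alpha_l\le l^{-t}$, and has regression function $f_0$.

*Step 3: the average law at time $m_j$.* Let $\hat\pi_i$ be the frequency of label $i$ among the first $m_j$ observations. Let $\mathcal E_j$ be the event that

$$\hat\pi_i=0\ \text{ for all }i\ge j,\qquad\hat\pi_i\le\ell_i^{1/2}\varepsilon_i\ \text{ for all }i\ge1.$$

Lemma 13 and Markov's inequality give $P(\mathcal E_j)\ge1-3\eta$. Condition on any label sequence in $\mathcal E_j$. Then $\hat\pi_0\ge1-C\eta\ge1/2$, and the observations are independent with average law $\bar Q=\sum_i\hat\pi_iQ_i$. This law has the form (30), with

$$c_i^+=\hat\pi_0(v_i+\pi_i/\pi_0),\qquad c_i^-=\hat\pi_0v_i+\hat\pi_i.$$

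Since $\hat\pi_j=0$, we have $c_j^+-c_j^-\ge\varepsilon_j/4$. Apply (23) to (31) with $g=\psi_j$, and then use (26). This gives

$$\|f_{\bar Q}-f_0\|_{H^\sigma}\ge c\,\varepsilon_jM_jh_j^{-\sigma-d/2}\ge c\,\ell_j^{-2}m_j^{-\vartheta_\nu(r,\gamma)}.\tag{32}$$

*Step 4: removing the order.* If $\bar Q\ge cQ$ as measures, then $\chi^2(Q\|\bar Q)\le1/c-1$. Here $\bar Q\ge\hat\pi_0Q_0$, and $\bar Q\ge(v_i/2)Q_i$ for $i\ge1$. Therefore

$$\Gamma=\sum_{i\ge0}\hat\pi_i\,\chi^2(Q_i\|\bar Q)\le(1-\hat\pi_0)+2\sum_{i\ge1}\frac{\hat\pi_i}{v_i}\le C\eta.$$

For small $\eta$, Lemma 14 shows that the randomly permuted sample is within $1/10$ of $\bar Q^{\otimes m_j}$ in total variation. By symmetry, the permutation does not change the law of the output. So for $m_j\ge n_0$, inequality (29) gives

$$\|\hat f_{m_j}-f_{\bar Q}\|_{H^\sigma}\le2m_j^{-e}$$

with conditional probability at least $8/10$. Combining this with (32), with probability at least $\frac8{10}(1-3\eta)\ge\frac13$ we have

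$$\|\hat f_{m_j}-f_0\|_{H^\sigma}\ge c\,\ell_j^{-2}m_j^{-\vartheta_\nu(r,\gamma)}-2m_j^{-e}.$$

Since $e>\vartheta_\nu(r,\gamma)$, inequality (12) follows. □

*Proof of Theorem 5(b).* Here $\gamma=1/2$, and $a=d/(2s)<1$ is determined by $K$. Let $\Lambda_m$ be the set of powers of $1/2$ in $[m^{-1/(1+a)},1]$. For $\lambda\in\Lambda_m$ put

$$\mathcal C^\lambda=\{f:|f-f_{m,\lambda}|_{m,\lambda}\le m^{-1/2}\lambda^{-a/2}(\log m)^4\}.$$

Intersect these sets in increasing order of $\lambda$ for as long as the intersection stays nonempty. Using Lemma 9, choose the largest $\lambda\le1$ for which $f_{m,\lambda}$ lies in the result. This choice depends on the sample only through $T_m$ and $b_m$, so it is symmetric.

We have $|\Lambda_m|=O(\log m)$ and $a/(1+a)<1/2$. By (18) and Markov's inequality, with probability tending to one, all $\lambda\in\Lambda_m$ satisfy

$$\mathcal A_{m,\lambda}\le\tfrac12,\qquad\mathcal B_{m,\lambda}\le m^{-1/2}\lambda^{-a/2}(\log m)^3.$$

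Let $\lambda_*$ be the smallest element of $\Lambda_m$ that is at least $m^{-1/(2r+a)}$. For $\lambda\le\lambda_*$ we have $\lambda^r\le Cm^{-1/2}\lambda^{-a/2}$. So on the event above, for large $m$, (19) gives $f_\rho\in\mathcal C^\lambda$ for all such $\lambda\in\Lambda_m$. The output and $f_\rho$ therefore both lie in $\mathcal C^{\lambda_*}$. By (19), the error is at most $C\lambda_*^{r-\nu}(\log m)^4$, as claimed. □

*Remark 16.* When $t<p/(p-2)$, the rates of Theorem 3 cannot hold uniformly over their classes for any single algorithm, for a reason similar to that in [17]. Keep only level $j$ in Lemma 13. Under $Q_j$, let $x$ be uniform on $B_j$ and $y=-M_j\psi_j(x)$. Under $Q_0$, let $x\sim\mu$ and $y=g(x)$, where $g=\varepsilon_jM_j\psi_j/((1-\varepsilon_j)h_j^d)$.

This process has $f_\rho=0$. Yet with probability $1-o(1)$, its first $m_j$ observations coincide with an independent sample from $Q_0$, whose regression function is $g$. For both processes the constants in (4)–(6) stay bounded as $j\to\infty$, and $\|g\|_{H^\sigma}\ge c\,\ell_j^{-2}m_j^{-\vartheta_\nu(r,\gamma)}$. So no algorithm beats the exponent $\vartheta_\nu(r,\gamma)$ uniformly on both families. For $1/2<r<1$, this exponent is smaller than both $\vartheta_\nu(r,1/2)$ and $\vartheta_\nu(1,\gamma)$.
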